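# How Many Angular Bins Does Unknown View Tomography Need? Sharp Thresholds for Random Textured Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** UVTomo-GAN and its expectation-maximization baseline recover a 2D image from projections at unknown angles by restricting the angles to $N$ equispaced bins and learning the bin probabilities. Their cost analysis takes $N$ proportional to the projection length $m$. We show that this can be far too few, even with infinite data and exact optimization. We study the unregularized population losses for a fixed nonuniform, positive, Lipschitz angle density, with $N$ at least a large multiple of $m$. The image is white noise on a disc smaller than the field of view, truncated in the Zernike basis, and its projections are sampled at Chebyshev points. For clean data, the number of bins needed for consistency has sharp order $m^2/\sqrt{\log m}$ for the Wasserstein-1 loss and $m^2$ for template matching. At a fixed Gaussian noise level, the threshold exponent is $3/2$ for both the Wasserstein-1 loss and the likelihood, with sufficiency proved for bounded bin probabilities. In the Hartley–Bessel basis, for clean data and any prescribed power of $m$, we construct an identifiable image for which that many bins fail.

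## I. Introduction

Tomographic reconstruction usually starts from projections with known directions. In cryo-electron microscopy, or when the object moves, the directions are missing. One family of methods first estimates them from moments or from a neighborhood graph [2], [3]. A second marginalizes over them by expectation-maximization (EM) [4]. A third matches the distribution of simulated projections to that of the data [5]. UVTomo-GAN, due to Zehni and Zhao [1], belongs to the third family and also learns the distribution of the angles, represented by probabilities on $N$ equispaced bins.

The guarantees in [1] assume that the real and simulated distributions agree exactly. A finite grid cannot achieve this when the true angles are continuous, so the choice of $N$ needs its own justification. The complexity analysis in [1] takes $N=O(m)$ for projections of length $m$. This agrees with the Crowther criterion, by which a number of known views linear in $m$ suffices [6], [7].

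Several works examine related sources of bias. Xu, Zhang and Singer [8] show that a wrong angle distribution biases maximum likelihood, and prove consistency of a joint estimator with continuous angles. Mordant et al. [9] bound the likelihood gap caused by a fixed grid of known candidates, when only their weights are fitted. Rangan et al. [10] observe that different objects can produce nearly the same templates once the viewing angles are redistributed. We know of no earlier superlinear lower bound on the number of bins.

### A. Contributions

We find that the grid drives the fit along such a redistribution. The $N$ templates act as a quantizer for the data, and a good quantizer puts more points where the data are dense [11]. The bins cannot move, but the image can warp so that its templates crowd toward the popular views. The learned probabilities absorb the change.

For a random texture model, we determine when this effect destroys consistency.

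| Data and loss | Error bounded below for | Error vanishes for |
|---|---|---|
| Clean, Wasserstein-1 | $Cm\le N\le cm^2/\sqrt{\log m}$ | $N\gg m^2/\sqrt{\log m}$ |
| Clean, template matching | $Cm\le N\le cm^2$ | $N\gg m^2$ |
| Fixed noise, Wasserstein-1 or likelihood | $Cm\le N\le cm^{3/2}/\sqrt{\log m}$ | $N=\lceil m^\nu\rceil$, $\nu>3/2$, bounded weights |

These statements concern global minimizers of unregularized population losses, for a nonuniform angle density and a flat image spectrum. The clean results extend to a range of power-law spectra. A separate deterministic example covers the Hartley–Bessel basis of [1]. The asymptotics of quantization are classical [11], and the use of low-order moments to fix the angles is due to Basu and Bresler [2]. The thresholds come from a quantitative competition between these two effects.

Sections II and III describe the model and the estimators. Section IV states the results and Section V discusses their scope. All proofs are in the Appendix.

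## II. Projection Formation Model

Let $f$ be an image on the unit disc $\mathbb B$, and let $e_\theta=(\cos\theta,\sin\theta)$. Its projection $\mathcal P_\theta f(s)$ is its integral over the line $x\cdot e_\theta=s$. We observe independent copies of
$$\zeta=\mathcal P_\theta f+\varepsilon,\qquad \theta\sim p,$$
where $\varepsilon$ is white Gaussian noise of known variance $\sigma^2\ge0$.

We write $\langle\cdot\rangle$ for the average over the circle and normalize $\langle p\rangle=1$. Throughout, $p$ is **fixed, Lipschitz, strictly positive, $\pi$-periodic and nonconstant**. Periodicity corresponds to adding flipped projections to the dataset, as in [1].

## III. Method

### A. Image Representation

The analysis in [1] asks for both compact support and a finite steerable expansion. Hartley–Bessel expansions are bandlimited, so they have compact support only approximately. For our sharp results we use the Zernike space $\mathcal V_K$ of polynomials of degree at most $K$ on $\mathbb B$, which has both properties exactly.

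Let $U_n$ be the Chebyshev polynomials of the second kind. Let $\mathcal T_n$ be the real trigonometric polynomials with frequencies $|k|\le n$, $k\equiv n \pmod 2$. The singular value decomposition of the Radon transform [7], [12] gives, for $g\in\mathcal V_K$,
$$\mathcal P_\theta g(\cos t)=\sum_{n=0}^K g_n(\theta)\sin((n+1)t),\qquad g_n(\theta)=\frac2\pi\int_{\mathbb B}g(x)U_n(x\cdot e_\theta)\,dx .$$
The map $g\mapsto(g_n)$ is a bijection from $\mathcal V_K$ onto $\prod_{n\le K}\mathcal T_n$, and
$$\|g\|_{L^2}^2=\frac\pi4\sum_{n=0}^K(n+1)\langle g_n^2\rangle. \tag{1}$$

We sample each projection at the $m=K+1$ points $\cos(i\pi/(m+1))$, $1\le i\le m$. After a rescaling and an orthogonal sine transform, the sample vector is
$$\gamma_g(\theta)=(g_0(\theta),\dots,g_K(\theta))\in\mathbb R^m.$$
White noise remains white, and $\sigma^2$ denotes its variance in these coordinates.

The true image is random. Fix $\rho\in(0,1)$ and $\beta<1$. Let $\Xi$ be white noise on the disc $\mathbb B_\rho$ of radius $\rho$, and define $f\in\mathcal V_K$ by
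$$f_n(\theta)=(n+1)^{-\beta/2}\,\frac2\pi\int_{\mathbb B_\rho}U_n(x\cdot e_\theta)\,\Xi(dx). \tag{2}$$
For $\beta=0$, this is the orthogonal projection of $\Xi$ onto $\mathcal V_K$. In that case a fixed $\sigma>0$ gives a signal-to-noise ratio of constant order per sample. We write $\gamma=\gamma_f$.

### B. Adversarial Learning for Reconstruction

Put $\theta_j=2\pi j/N$. A candidate image $g$ has *templates* $x_j=\gamma_g(\theta_j)$. A probability vector $q$ is *admissible* if $q_j\le B/N$ for all $j$, where $B\in[2\max p,\infty]$ is fixed. The choice $B=\infty$ imposes no constraint.

Let $P$ be the law of $\gamma(\theta)$ with $\theta\sim p$, and let $P_{g,q}=\sum_jq_j\delta_{x_j}$. A superscript $\sigma$ denotes convolution with $\mathcal N(0,\sigma^2I)$. With infinite data, an optimal 1-Lipschitz critic and no regularization, UVTomo-GAN minimizes
$$W_1(P^\sigma,P^\sigma_{g,q})$$
over images $g$ and admissible $q$.

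### C. Maximum Marginalized Likelihood Estimation

For $\sigma>0$, the population objective of the EM baseline is $\mathrm{KL}(P^\sigma\|P^\sigma_{g,q})$. For $\sigma=0$, the baseline becomes template matching. Define
$$D_r(g)=\big\langle p\,\min_j\|\gamma-x_j\|^r\big\rangle,\qquad r\in\{1,2\}.$$
Then $D_r(g)\le W_r^r(P,P_{g,q})$ for every $q$, with equality for the best unconstrained $q$. The template matching loss is $D_2$, so we treat it as minimization of $W_2$.

### D. Computational Complexity

In the implementation of [1], a generator update passes all $N$ templates through a critic, at a cost of order $m^2$ each. With $N=O(m)$ this gives $O(m^3)$. For the images (2) with $\beta=0$, the grids required below raise this cost to order at least $m^4/\sqrt{\log m}$ for clean data and $m^{7/2}/\sqrt{\log m}$ for noisy data.

## IV. Analysis

### A. Notations

The reconstruction error is
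$$\operatorname{err}(g)=\min_{\Gamma\in \mathrm O(2)}\frac{\|g-\Gamma f\|_{L^2}}{\|f\|_{L^2}}.$$
Each $\Gamma$ corresponds to an isometry $\tau\theta=\pm\theta+\alpha$ of the circle, with $\gamma_{\Gamma f}=\gamma\circ\tau$. We write $|\theta-\theta'|$ for circular distance. Positive constants $c,C$ may change from line to line and never depend on $K$ or $N$.

A minimizer always means a global minimizer. Minimizers exist in every regime considered. Indeed, the proofs give a sublevel set on which more than $2K$ templates stay bounded, and this bounds $g$.

### B. Theoretical Results

**Theorem 1.** *Let $f$ follow (2), let $r\in\{1,2\}$, and minimize $W_r(P,P_{g,q})$ over $g\in\mathcal V_K$ and admissible $q$. Put*
$$N_1=\frac{K^{2-\beta/2}}{\sqrt{\log K}},\qquad N_2=K^{2-\beta/2}.$$

*(a) For every $\delta>0$ there are $c,C>0$ such that, for all large $K$, the following holds with probability at least $1-\delta$. Whenever $CK\le N\le cN_r$, every minimizer has $\operatorname{err}(\hat g)\ge c$.*

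*(b) If $N/N_r\to\infty$, the largest error of a minimizer tends to zero in probability.*

The proof is in Appendix B. Intuitively, neighboring templates are a distance of order $a\asymp K^{(3-\beta)/2}/N$ apart. Warping the angles by $t$ reduces the quantization loss by a fraction of order $t$. A warped sinogram violates the Helgason–Ludwig conditions, but essentially only at low orders. For $r=2$ this costs a fraction of order $(t/a)^2$, so the preferred warp has size $t\asymp a^2$ when $a$ is small. The texture is lost once $t$ exceeds $1/K$, which gives $N_2$. For $r=1$ the cost carries an extra logarithm.

The failure is not a failure to fit the data. When $K\ll N\le cN_r$, minimizers match $P$ to relative accuracy $O(K/N)$ and are still wrong.

**Theorem 2.** *Let $f$ follow (2) with $\beta=0$, and fix $\sigma>0$. Minimize either $W_1(P^\sigma,P^\sigma_{g,q})$ or $\mathrm{KL}(P^\sigma\|P^\sigma_{g,q})$ over $g\in\mathcal V_K$ and admissible $q$.*

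*(a) The conclusion of Theorem 1(a) holds for $CK\le N\le cK^{3/2}/\sqrt{\log K}$.*

*(b) If $B<\infty$ and $N=\lceil K^\nu\rceil$ for a fixed $\nu>3/2$, the largest error of a minimizer tends to zero in probability.*

The proof is in Appendix C. Noise lowers the threshold because it hides the grid once the template spacing falls below $\sigma$.

Our last result uses the basis of [1]. Let $\mathcal H_K$ consist of the images whose Hartley transforms, on the unit frequency disc, are combinations of $J_k(R_{k,i}\xi)\operatorname{cas}(k\theta)$ with $R_{k,i}\le K$. Here $R_{k,i}$ is the $i$-th positive zero of the Bessel function $J_k$, and $\operatorname{cas}=\cos+\sin$. This is the truncation rule of [1], with $K$ proportional to $m$. In this model a projection is a central slice, with the $L^2(-1,1)$ norm.

**Theorem 3.** *For every $\nu>1$ there are an image $f$ with a finite Hartley–Bessel expansion and constants $c,C>0$ with the following properties.*

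*(a) Among all finite expansions and all angle distributions, the law of the clean projections determines $f$ up to $\mathrm O(2)$.*

*(b) For $r\in\{1,2\}$, all large $K$ and $CK\le N\le K^\nu$, every minimizer of $W_r(P,P_{g,q})$ over $g\in\mathcal H_K$ and admissible $q$ has $\operatorname{err}(\hat g)\ge c$.*

The proof is in Appendix D. In the worst case, therefore, identifiability does not survive discretization on a grid of any fixed polynomial size.

## V. Conclusion

When the angle distribution is learned on a grid, the loss rewards images that quantize the data well. For the textures (2), avoiding the resulting bias takes superlinearly many bins. We determined the exact order for clean data, and the exact exponent for a flat spectrum at fixed noise.

The sharp thresholds are proved in the Zernike model. They use the margin $\rho<1$ and the condition $\beta<1$. They do not cover rapidly decaying spectra, regularized losses, restricted critics or a known $p$, and they do not contradict the experiments in [1] at $m=101$. The mechanism suggests letting the generator draw angles continuously within each bin. We have not analyzed that variant.

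## VI. Appendix

### A. Preliminary Estimates

Since $p$ is nonconstant and $\pi$-periodic, there is a $\pi$-periodic trigonometric polynomial $\psi$ with $\langle p\psi'\rangle<0$. Put $\varphi_t(\theta)=\theta+t\psi(\theta)$.

Let $H$ be the orthogonal projection onto the coordinates $K/2\le n\le K$. Put
$$\ell=(f_1,f_2,f_3)\in\mathcal L:=\mathcal T_1\times\mathcal T_2\times\mathcal T_3,\qquad V^2=\mathbb E\|\gamma'(\theta)\|^2,\qquad v=\|\gamma'\|/V.$$
By rotation invariance, $V$ does not depend on $\theta$.

**Lemma 1.** *We have $V^2\asymp K^{3-\beta}$. For all $\delta,\kappa>0$ there is $A\ge1$ such that, for large $K$, the following hold with probability at least $1-\delta$.*

- **(R1)** *$\sup|v-1|\le A\sqrt{\log K/K}$, $\ \langle(v-1)^2\rangle\le A/K$, $\ \sup\|\gamma\|\le AV/K$, and $\sup\|\ell'\|\le A$.*
- **(R2)** *$\|H(\gamma(\theta)-\gamma(\theta'))\|\ge A^{-1}V\min(|\theta-\theta'|,1/K)$ for all $\theta,\theta'$.*
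- **(R3)** *For $0\le t\le1/A$ there is $f^t\in\mathcal V_K$ with $\sup\|\gamma_{f^t}-\gamma\circ\varphi_t\|\le At$.*
- **(R4)** *Let $N\ge A$, let $J$ be a set of at least $\kappa N$ indices, and let $S\in\mathcal L$. Suppose that $\|S(\theta_j)-\ell(u_j)\|\le\eta_j\le1$ for $j\in J$. Then some isometry $\tau$ satisfies $|u_j-\tau\theta_j|\le A(\eta_j+\bar\eta)$ for all $j\in J$, where $\bar\eta=N^{-1}\sum_J\eta_j$.*

For Theorems 1 and 2 we work on this event, and constants may depend on $A$. We take $\kappa=1/(2B)$ if $B<\infty$, and $\kappa=1/(2\max p)$ otherwise.

Bernstein's inequality $\sup\|T'\|\le K\sup\|T\|$, for trigonometric polynomials of degree $K$, gives $\|\gamma^{(i)}\|\le2K^{i-1}V$ for $i\ge1$. By (1), (R1) and (R2), $\|f\|_{L^2}^2\asymp V^2/K$. Hence, with $R=\gamma_g-\gamma\circ\tau$,
$$c\,\frac{K^2}{V^2}\langle\|HR\|^2\rangle\le\frac{\|g-\Gamma f\|_{L^2}^2}{\|f\|_{L^2}^2}\le C\,\frac{K^2}{V^2}\langle\|R\|^2\rangle. \tag{3}$$
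For $N>2K$, these averages equal the corresponding grid averages.

Put
$$a=\pi V/N,\qquad h=K/N,\qquad \mathcal E=1/K+h^2+h\sqrt{\log K/K}.$$
For $h$ below a small constant, the curve has two further properties.

- **(S1)** If $\|\gamma(\theta)-\gamma(\theta')\|\le4a$, then $|\theta-\theta'|\le C\|\gamma(\theta)-\gamma(\theta')\|/V$.
- **(S2)** Let $x$ be at distance $\eta\le2a$ from the curve, with nearest point $\gamma(u)$, and let $w=\theta-u=O(1/N)$. Then $v(\theta)=(1+O(\mathcal E))v(u)$ and
$$\big|\,\|\gamma(\theta)-x\|^2-\eta^2-V^2v(u)^2w^2\big|\le\eta^2/2+C\mathcal EV^2w^2.$$

Property (S1) follows from (R2). For (S2), Bernstein's inequality applied to $v^2-1$ gives $|(v^2)'|\le C\sqrt{K\log K}$. This proves the claim about $v$. By Taylor's formula, it also gives
$$\|\gamma(\theta)-\gamma(u)\|^2=V^2v(u)^2w^2+O\big(V^2\sqrt{K\log K}\,|w|^3+K^2V^2w^4\big).$$
Since $x-\gamma(u)\perp\gamma'(u)$, the remaining cross term is at most $C\eta KVw^2\le\eta^2/2+CK^2V^2w^4$.

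Define $\Phi(z)=z^2$ for $r=2$ and $\Phi(z)=z^2\log(e+1/z)$ for $r=1$. Put
$$\Lambda=\frac{1+r\langle p(v-1)\rangle}{r+1}.$$
For templates $x_j$, let $\gamma(u_j)$ be a nearest point of the curve and let $\eta_j=\|x_j-\gamma(u_j)\|$.

**Lemma 2.** *Let a closed curve with speed $Vv$ satisfy (S1), (S2) and $\langle(v-1)^2\rangle\le C\mathcal E$ for some $\mathcal E\ge1/N$. Assume that $\mathcal E$ and $\sup|v-1|$ are sufficiently small. Let $x_0,\dots,x_{N-1}$ be any points, and put $J=\{j:\eta_j\le2a\}$.*

*(a) For every isometry $\tau$,*
$$\frac{D_r}{a^r}\ge\Lambda+c\Big(1-\frac{|J|}N\Big)+\frac cN\sum_J\Phi(\eta_j/a)-\frac CN\sum_J|u_j-\tau\theta_j|-C\mathcal E. \tag{4}$$
*Moreover, $D_r/a^r\le\Lambda+O(\mathcal E)$ implies $|J|\ge N/(2\max p)$.*

*(b) If $0\le t\le c$ and $\|x_j-\gamma(\varphi_t\theta_j)\|\le\omega\le a$ for all $j$, then some admissible $q$ satisfies*
$$a^{-r}W_r^r\Big(P,\sum_jq_j\delta_{x_j}\Big)\le\Lambda-ct+C\Phi(\omega/a)+C\mathcal E. \tag{5}$$

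The lemmas are proved in Appendices E and F.

### B. Proof of Theorem 1

Define the warp scale
$$t_*=\min(1,a^2)\quad(r=2),\qquad t_*=\frac{\min(1,a^2)}{\log(e+1/a)}\quad(r=1).$$
It is nondecreasing in $a$. Since $V\asymp K^{(3-\beta)/2}$, the condition $N\le cN_r$ makes $Kt_*$ as large as we wish when $c$ is small. The condition $N/N_r\to\infty$ gives $Kt_*\to0$.

We need two elementary bounds. The first is
$$\mathcal E\le C/K+(Ch^2+o(1))\,t_*. \tag{6}$$
This is immediate for $a\ge1$. For $a<1$, use $\mathcal E\le2/K+2h^2\log K$ and $h^2\le CK^{\beta-1}a^2$. If $a\le1/K$, then $h^2\log K\le C/K$. Otherwise $a^2\le2t_*\log K$, and $\beta<1$ gives $h^2\log K=o(t_*)$.

The second is that, for $a\le1$ and any fixed $M\ge1$,
$$M\eta\le\Phi(\eta/a)+C_Mt_*\qquad(\eta\ge0). \tag{7}$$
Indeed, only $z=\eta/a\le Ma$ matters, because $\Phi(z)\ge z^2$. In that range $\Phi(z)\ge c_Mz^2a^2/t_*$, and we maximize a quadratic.

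**The competitor.** Take $t=c_1t_*$ in (R3), with $c_1$ a small constant. Then $At\le a$ and $\Phi(At/a)\le Cc_1^2\log(1/c_1)\,t_*$. By (5), some admissible $q^t$ satisfies
$$a^{-r}W_r^r(P,P_{f^t,q^t})\le\Lambda-c_2t_*+C\mathcal E. \tag{8}$$
Every minimizer therefore satisfies the same bound on $a^{-r}D_r(\hat g)$. In particular, it has $|J|\ge\kappa N$.

**Part (a).** Suppose that $\operatorname{err}(g)\le c_0$, attained at the isometry $\tau'$. By (3), all but $bN$ indices, where $b=Cc_0^2$, satisfy
$$\|H(x_j-\gamma(\tau'\theta_j))\|<V/(2AK).$$
For small $h$ we also have $2a<V/(2AK)$. By (R2), the set
$$Z=\{j\in J:|u_j-\tau'\theta_j|>1/K\}$$
has at most $bN$ elements.

*Case $a\ge1/2$.* Inequality (4) gives $a^{-r}D_r(g)\ge\Lambda-Cb-C\mathcal E$, while $t_*\ge c$. For small $c_0$ and $h$ and large $K$, comparison with (8) yields
$$D_r(g)\ge W_r^r(P,P_{f^t,q^t})+ca^r,\qquad W_r^r(P,P_{f^t,q^t})\le a^r. \tag{9}$$
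So $g$ is not a minimizer.

*Case $a<1/2$.* Suppose that $g$ is a minimizer. Apply (R4) to $S=(g_1,g_2,g_3)$ to obtain an isometry $\tau$. If $b\le\kappa/4$, Markov's inequality gives at least $\kappa N/2$ indices in $J\setminus Z$ with $\eta_j\le4\bar\eta/\kappa$. For these indices,
$$|\tau\theta_j-\tau'\theta_j|\le\mu:=C(\bar\eta+1/K).$$
If $\tau$ and $\tau'$ have the same orientation, this holds at all angles. Otherwise it holds at no more than $\mu N+2$ grid points, which forces $\mu\ge\kappa/4$. In both cases $\sup|\tau-\tau'|\le C\mu$.

Using (R4) on $Z$ and the bound $1/K$ on $J\setminus Z$, we get
$$\frac1N\sum_J|u_j-\tau'\theta_j|\le\frac CK+\frac CN\sum_Jw_j\eta_j,\qquad w_j=\frac{b+\mathbf 1_Z(j)}2\le1.$$
By (7), $c\Phi(\eta_j/a)-Cw_j\eta_j\ge-C'w_jt_*$. Since $\sum_Jw_j\le bN$, inequality (4) gives
$$a^{-r}D_r(g)\ge\Lambda-C'bt_*-C\mathcal E.$$
Combining this with (8) and (6),
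$$c_2t_*\le(Cc_0^2+Ch^2+o(1))\,t_*+C/K.$$
This is false when $c_0$ and $h$ are small and $Kt_*$ is large.

**Part (b).** Now $Kt_*\to0$, $a\to0$, $h\to0$ and $\mathcal E\le C/K$. For a minimizer, take $\tau$ from (R4). Then (4) and (8) give
$$1-\frac{|J|}N+\frac1N\sum_J\Phi(\eta_j/a)\le C\bar\eta+\frac CK.$$
By (7), $(M-C)\bar\eta\le C/K+C_Mt_*$ for every fixed $M$, where $C$ does not depend on $M$. Letting $K\to\infty$ and then $M\to\infty$, we obtain
$$\bar\eta=o(1/K),\qquad 1-|J|/N\le C/K.$$

Put $R=\gamma_{\hat g}-\gamma\circ\tau$. For $j\in J$ we have $\|R(\theta_j)\|\le\eta_j+2AV(\eta_j+\bar\eta)$. Thus
$$\frac1N\sum_J\|R(\theta_j)\|=o(V/K).$$
By (R1), we also have $\|R(\theta_j)\|\le CV/K$ for $j\in J$.

It remains to control the other templates. Bernstein's inequality gives $\|R(\theta)\|\le CV/K+\pi h\sup\|R\|$ whenever the node nearest to $\theta$ belongs to $J$. This covers all but a set of measure $C/K$.

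The Remez inequality [14, Thm. 5.1.2] states that a real trigonometric polynomial of degree $K$, bounded by 1 outside a set of measure $s\le\pi/2$, is bounded by $e^{4Ks}$. Apply it to the inner products of $R$ with unit vectors. Since $h\to0$, we get $\sup\|R\|\le CV/K$. Therefore $N^{-1}\sum_j\|R(\theta_j)\|^2=o(V^2/K^2)$, and (3) gives $\operatorname{err}(\hat g)=o(1)$.

The bound is uniform on the event of Lemma 1, and $\delta$ is arbitrary. ∎

### C. Proof of Theorem 2

Here $V\asymp K^{3/2}$. For a finite set $\mathcal W$ of unit vectors, write $\|y\|_*=\max_{w\in\mathcal W}|w\cdot y|$.

**Part (a).** The hypothesis makes $a/\sqrt{\log N}$ as large as we wish. We transfer the gap (9) to the noisy losses.

*Wasserstein loss.* Let $\mathcal W$ contain the directions of the nonzero vectors $\gamma(\vartheta)-x_j$, where $\vartheta$ ranges over $N^2$ equispaced angles. The critic $y\mapsto\min_j\|y-x_j\|_*$ is 1-Lipschitz and vanishes on the templates. At $\gamma(\theta)$ it is at least $\min_j\|\gamma(\theta)-x_j\|-CV/N^2$. Adding noise changes its mean by at most $\mathbb E\|\varepsilon\|_*\le C\sigma\sqrt{\log N}$. Hence
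$$W_1(P^\sigma,P^\sigma_{g,q})\ge D_1(g)-Ca/N-C\sigma\sqrt{\log N}.$$
Convolution does not increase the loss of the competitor. So (9) excludes every $g$ with $\operatorname{err}(g)\le c_0$.

*Likelihood.* Up to an additive constant, $2\sigma^2\mathrm{KL}$ equals
$$L(g,q)=-2\sigma^2\,\mathbb E\log\sum_jq_je^{A_j},\qquad A_j=-\frac{\|\gamma(\theta)+\varepsilon-x_j\|^2-\|\varepsilon\|^2}{2\sigma^2}.$$
Take $q$ uniform and keep only the template nearest to $\gamma(\theta)$. This gives $L(f^t,q)\le D_2(f^t)+2\sigma^2\log N$.

For $0<s<1$, conditionally on $\theta$,
$$\mathbb Ee^{sA_j}=\exp\big(-s(1-s)\|\gamma(\theta)-x_j\|^2/2\sigma^2\big).$$
The bound $\mathbb E\max_jA_j\le s^{-1}\log\sum_j\mathbb Ee^{sA_j}$ then gives, for all $(g,q)$,
$$L(g,q)\ge(1-s)D_2(g)-2\sigma^2s^{-1}\log N.$$
Choosing $s$ to be a small constant and applying (9) completes part (a).

**Part (b).**

*Step 1: the minimum loss is very small.* Fix a large even integer $M$. On each grid cell, interpolate at the $M$ nearest nodes, and let $L_j(\theta)$ be the resulting cardinal functions. They are translates of one another and sum to one. Thus
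$$q_j=\langle pL_j\rangle=p(\theta_j)/N+O(N^{-2})$$
is admissible.

Let $G_\theta$ be the density of $\mathcal N(\gamma(\theta),\sigma^2I)$. Since $\|\gamma^{(i)}\|\le2V^i$, the chain rule gives $\|\partial_\theta^MG_\theta\|_{L^1}\le C_MV^M$. The interpolation remainder therefore yields
$$\|P^\sigma-P^\sigma_{f,q}\|_{L^1}\le C_M(V/N)^M\le K^{-300}$$
for $M$ large enough.

Both mixtures have centers of norm $O(\sqrt K)$, so their log density ratio is $O(K+\|y\|^2)$. Both losses are then at most $C\int(K+\|y\|^2)\,|P^\sigma-P^\sigma_{f,q}|$. By Cauchy–Schwarz, this is at most $K^{-100}$.

Let $(\hat g,\hat q)$ be a minimizer and put $s=\sqrt2\,\sigma$. Use Pinsker's inequality for the likelihood. For $W_1$, use the fact that convolution with $\mathcal N(0,\sigma^2I)$ gives total variation at most $W_1/\sigma$. In either case,
$$\mathrm{TV}(P^s,P^s_{\hat g,\hat q})\le CK^{-50}.$$

*Step 2: templates lie near the curve.* Couple $Y=\gamma(\Theta)+\varepsilon\sim P^s$ and $Y'=x_I+\varepsilon'\sim P^s_{\hat g,\hat q}$ so that $\mathbb P(Y\ne Y')\le CK^{-50}$. Here $\varepsilon$ is independent of $\Theta$, and $\varepsilon'$ is independent of $I$.

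Take a net of angles with mesh $K^{-2}$. Let $\mathcal W$ contain the directions of the nonzero vectors $\gamma(\vartheta)-x_j$ and $H(\gamma(\vartheta)-\gamma(\vartheta'))$, for net points $\vartheta,\vartheta'$. Its size is polynomial in $K$. Hence the event
$$\mathcal G=\{Y=Y',\ \max(\|\varepsilon\|_*,\|H\varepsilon\|_*,\|\varepsilon'\|_*)\le\log K\}$$
has probability at least $1-CK^{-50}$.

On $\mathcal G$ we have $\|\gamma(\Theta)-x_I\|\le3\log K$. Put $\lambda=(\log K)/V$. By (R2), on $\mathcal G$,
$$\eta_I\le3\log K,\qquad|\Theta-u_I|\le C\lambda.$$
Let $\hat u(y)$ be a net point minimizing $\|H(y-\gamma(\vartheta))\|_*$, chosen as a function of $Hy$. The triangle inequality and (R2) give $|\hat u(Y)-\Theta|\le C\lambda$ on $\mathcal G$.

*Step 3: the low coordinates identify the angles.* Put $S=(\hat g_1,\hat g_2,\hat g_3)$, and consider the statistic
$$T(y)=(y_1,y_2,y_3)-\ell(\hat u(y)).$$
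We have $T(Y)=\mu+(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ and $T(Y')=\mu'+(\varepsilon'_1,\varepsilon'_2,\varepsilon'_3)$, where
$$\mu=\ell(\Theta)-\ell(\hat u(Y)),\qquad\mu'=S(\theta_I)-\ell(\hat u(Y')).$$
In each sum the two terms are independent, because $\hat u$ uses only the high coordinates. Gaussian integration gives
$$\mathbb Ee^{-\alpha\|T(Y)\|^2}=(1+2\alpha s^2)^{-3/2}\,\mathbb Ee^{-\alpha\|\mu\|^2/(1+2\alpha s^2)},$$
and likewise for $Y'$. Use $\alpha=1/(6s^2)$ and $\alpha=1/(2s^2)$. With $b=1/(8s^2)$, we obtain
$$\mathbb E\big(1-e^{-b\|\mu'\|^2}\big)^2\le\mathbb E\big(1-e^{-b\|\mu\|^2}\big)^2+CK^{-50}\le C\lambda^4.$$

On $\mathcal G$, $\mu'$ differs from $S(\theta_I)-\ell(u_I)$ by $O(\lambda)$. By Markov's inequality, the set
$$J'=\{j:\eta_j\le3\log K,\ \|S(\theta_j)-\ell(u_j)\|\le K^{-9/8}\}$$
satisfies $\mathbb P(I\notin J')\le C\lambda^4K^{9/2}=o(1/K)$. In particular, $|J'|\ge N/(2B)$.

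By (R4), some isometry $\tau$ has $|u_j-\tau\theta_j|\le2AK^{-9/8}$ on $J'$. So $R=\gamma_{\hat g}-\gamma\circ\tau$ satisfies $\|R(\theta_j)\|=o(V/K)$ on $J'$.

With probability $1-o(1/K)$, the angle $\Theta$ is within $o(1/K)$ of some $\tau\theta_j$ with $j\in J'$. Since $p$ is bounded below, these nodes are $o(1/K)$-dense in the circle. Bernstein's inequality gives $\sup\|R\|=o(V/K)$, and (3) finishes the proof. ∎

### D. Proof of Theorem 3

Fix an integer $M$ with $2M-2>\nu$. Choose finite combinations $\alpha_1,\alpha_2$ of the functions $J_1(R_{1,i}\xi)$ that are orthonormal in $L^2(-1,1)$ and vanish to order at least $2M+1$ at $\xi=0$ and $\xi=1$. This is possible because vanishing imposes finitely many linear conditions. Let $f$ have Hartley transform
$$F(\xi,\theta)=\alpha_1(\xi)\cos\theta+\alpha_2(\xi)\sin\theta .$$
Its projection curve $\gamma$ is a unit circle.

**Part (a).** Suppose a finite expansion has the same projection law. Infinitely many of its slices lie on this circle. By analyticity in $\theta$, all its slices lie in $\operatorname{span}(\alpha_1,\alpha_2)$ and have norm one.

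Bessel functions of distinct nonnegative integer orders have no common positive zero (Siegel's theorem, see [15, §15.28]). Functions $J_k(R\xi)$ with distinct $R$ are linearly independent, by analytic continuation and their asymptotics at infinity. Thus only the angular frequencies $\pm1$ occur. The unit norm condition now forces the expansion to be $F(\xi,\pm\theta+\alpha)$ for some $\alpha$.

**Part (b).** The Taylor argument of Appendix A shows that the unit circle satisfies the hypotheses of Lemma 2 with $V=1$, $v\equiv1$ and $\mathcal E=1/N$.

Fix a small $t>0$. The function $F(\xi,\varphi_t\theta)$, extended by zero, is $C^{2M}$ on the plane. It therefore lies in the domain of the $M$-th power of the Dirichlet Laplacian on the disc. The Hartley–Bessel functions are the eigenfunctions of this operator, with eigenvalues $R_{k,i}^2$. Truncation to $\mathcal H_K$ thus has error $O(K^{2-2M})$ in the Sobolev space $H^2$, and hence uniformly. This error is $o(a)$ for $N\le K^\nu$. By (5), the minimum loss satisfies
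$$a^{-r}W_r^r\le\Lambda-ct+o(1).$$

Now suppose that $\operatorname{err}(g)\le c_0$, attained at $\tau$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\alpha_1,\alpha_2)$. Since $\int\alpha_i^2/|\xi|\,d\xi<\infty$, Cauchy–Schwarz gives
$$\langle\|\Pi(\gamma_g-\gamma\circ\tau)\|^2\rangle\le Cc_0^2.$$
Angular frequencies in $\mathcal H_K$ are below $K$, so the grid average obeys the same bound. For $j\in J$,
$$|u_j-\tau\theta_j|\le C\big(a+\|\Pi(x_j-\gamma(\tau\theta_j))\|\big).$$
Inequality (4) gives $a^{-r}D_r(g)\ge\Lambda-Cc_0-o(1)$. For small $c_0$, $g$ is not a minimizer. ∎

### E. Proof of Lemma 1

**Covariances.** For different $n$, the functions $x\mapsto U_n(x\cdot e_\theta)$ lie in mutually orthogonal subspaces of $L^2(\mathbb B)$ that do not depend on $\theta$ [12]. They have norm $\sqrt\pi$. By Bernstein's inequality, their $\theta$-derivatives have norm at most $n\sqrt\pi$. Restricting the noise to $\mathbb B_\rho$ can only decrease covariance forms.

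Put $d=\min(1,K|\theta-\theta'|)$. The covariances of $\gamma(\theta)$, $\gamma'(\theta)$ and $H(\gamma(\theta)-\gamma(\theta'))$ therefore have operator norms at most
$$C\max(1,K^{-\beta}),\qquad CK^{2-\beta},\qquad CK^{-\beta}d^2,$$
respectively. The first two have traces at most $CK^{1-\beta}$ and $CK^{3-\beta}$.

For a lower bound on the third trace, let $s=\cos y$ and $s'=\cos y'$ lie in $[-1/2,1/2]$. Put $\Delta_n=U_n(s)-U_n(s')$. The identity $U_{n+l}(s)+U_{n-l}(s)=2\cos(ly)U_n(s)$ gives
$$\Delta_{n+l}+\Delta_{n-l}-2\cos(ly)\Delta_n=2(\cos ly-\cos ly')\,U_n(s'). \tag{10}$$
Put $\omega=|y-y'|/2\le\pi/6$ and $l_0=\lfloor\min(K/20,\pi/(4\omega))\rfloor$. For both $l=l_0$ and $l=l_0+1$, we have $\sin(l\omega)\ge c\min(1,K\omega)$. For at least one of them, $|\sin(l(y+y')/2)|\ge c$. That choice gives
$$|\cos ly-\cos ly'|\ge c\min(1,K|s-s'|).$$

Square (10) and sum over $0.6K\le n\le0.9K$. On this range $\sum U_n(s')^2\ge cK$, so
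$$\sum_{K/2\le n\le K}\Delta_n^2\ge cK\min(1,K^2|s-s'|^2).$$
Now set $s=x\cdot e_\theta$ and $s'=x\cdot e_{\theta'}$, and integrate over $|x|\le\min(\rho,1/2)$. The third trace is at least $cK^{1-\beta}d^2$. Letting $\theta'\to\theta$ proves $V^2\asymp K^{3-\beta}$.

**(R1) and (R2).** Let $X$ be a centered Gaussian vector whose covariance has trace $T$ and operator norm $L$. Then $\operatorname{Var}\|X\|^2\le2TL$ and, by [13, Lemma 1],
$$\mathbb P\big(|\|X\|^2-T|\ge2\sqrt{TLx}+2Lx\big)\le2e^{-x}.$$
Take $x=2\log K$ at $100K$ equispaced angles, and extend to all angles by Bernstein's inequality. This bounds $\sup|v^2-1|$ and $\sup\|\gamma\|$. The variance bound and Markov's inequality give the bound on $\langle(v-1)^2\rangle$. The law of $\ell$ does not depend on $K$, which gives the last part of (R1).

For (R2), take $x=cK$ at all pairs from a net of mesh $K^{-3}$. Since $\|\gamma'\|\le2V$, this proves (R2) whenever $|\theta-\theta'|\ge K^{-2}$. Taylor's formula at distance $K^{-2}$, with $\|\gamma''\|\le2KV$, then gives $\|H\gamma'\|\ge cV$ everywhere. A second application handles closer pairs.

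**(R3).** Fix $\rho<\rho_1<\rho_2<1$. For $0\le b\le\rho$, the function $w(z)=\arccos(b\cos z)$ is analytic in a strip independent of $b$. On the real axis it is real and $|w'|\le\rho$. So there is $y>0$ such that $|\operatorname{Im}w(z)|\le\rho_1y$ for $|\operatorname{Im}z|\le y$.

Let $M_n$ be the supremum of $|f_n|$ on this strip. We have $|U_n(\cos w)|\le(n+1)e^{n|\operatorname{Im}w|}$. Bounding each Fourier coefficient of $f_n$ on the edges of the strip gives
$$\mathbb EM_n\le C(n+1)^Ce^{n\rho_1y}.$$

For complex $t$ in a small fixed disc, $\varphi_t$ maps $\{|\operatorname{Im}z|\le\rho_2y\}$ into $\{|\operatorname{Im}z|\le y\}$. The Fourier tail of $f_n\circ\varphi_t$ beyond degree $n$ is then at most $CM_ne^{-n\rho_2y}$ on the real axis. This tail is analytic in $t$ and vanishes at $t=0$. By the Schwarz lemma, it is at most $C|t|M_ne^{-n\rho_2y}$.

For real $t$, let $f_n^t$ be the Fourier partial sum of degree $n$. It lies in $\mathcal T_n$ because $\varphi_t(\theta+\pi)=\varphi_t(\theta)+\pi$. Since $\sum_n\mathbb EM_ne^{-n\rho_2y}<\infty$, Markov's inequality proves (R3).

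**(R4).** The vector $\ell$ is a nondegenerate Gaussian on $\mathcal L$, with law independent of $K$. It suffices to prove (R4) with an almost surely finite constant. Almost surely, after a rotation,
$$f_1=\alpha\cos\theta,\qquad f_2=b_0+b_1\cos^2\theta+b_2\cos\theta\sin\theta,$$
with $\alpha b_2\ne0$ and $f_3(\pi/2)\ne0$. The pair $(f_1,f_2)$ is an immersion that identifies only the angles $\pm\pi/2$, and $f_3$ separates these. Thus $\ell$ is an embedding, and $|u-\theta|\le C\|\ell(u)-\ell(\theta)\|$.

*Claim 1. If $S\in\mathcal L$ maps infinitely many angles into the image of $\ell$, then $S=\ell\circ\tau$ for an isometry $\tau$.*

If $S_1\equiv0$, then $S_3=\pm f_3(\pi/2)$ infinitely often. So $S_3$ is a nonzero constant, which is impossible in $\mathcal T_3$. Otherwise, rotate so that $S_1=\lambda\alpha\cos\theta$ with $\lambda>0$. The identity
$$(S_2-b_0-b_1\lambda^2\cos^2\theta)^2=b_2^2\lambda^2\cos^2\theta\,(1-\lambda^2\cos^2\theta)$$
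holds at infinitely many angles, and hence for all complex $\theta$. Its right side has simple zeros unless $\lambda=1$. Thus $(S_1,S_2)(\theta)=(f_1,f_2)(\pm\theta)$. Then $S_3(\theta)=f_3(\pm\theta)$ infinitely often, and hence everywhere.

*Claim 2. If $X\in\mathcal L$ is parallel to $\ell'$ at infinitely many angles, then $X$ is a constant multiple of $\ell'$.*

We have $X_1f_i'=X_if_1'$ identically for $i=2,3$. At $\theta=0$ this gives $X_1(0)b_2=0$. So $X_1$ is a multiple of $f_1'$, and the claim follows.

Now put $\Delta=\min_\tau\|S-\ell\circ\tau\|_{L^2}$. Since $\ell$ is an embedding and $\mathcal L$ has finite dimension, it suffices to prove $\Delta\le C\bar\eta$ for large $N$.

Suppose instead that $\bar\eta/\Delta\to0$ along a sequence with $N\to\infty$. Relabel the angles so that the optimal $\tau$ is the identity. Along a subsequence, $N^{-1}\sum_J\delta_{\theta_j}$ converges to a measure $\pi_0$ with bounded density and mass at least $\kappa$. Its support is infinite.

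The polynomials $S$ are bounded. Otherwise, a limit of $S/\|S\|$ would be nonzero and vanish on $\operatorname{supp}\pi_0$. Hence $\Delta$ is bounded and $\bar\eta\to0$. Every limit of $S$ maps $\operatorname{supp}\pi_0$ into the curve, so Claim 1 gives $\Delta\to0$.

Write $S=\ell+\Delta X$ with $\|X\|_{L^2}=1$. Optimality of the rotation gives $X\perp\ell'$. Since $|u_j-\theta_j|\le C(\eta_j+\Delta)$ and $\eta_j\le1$, Taylor's formula gives
$$\Delta\,\operatorname{dist}\big(X(\theta_j),\mathbb R\ell'(\theta_j)\big)\le C\eta_j+C\Delta^2.$$
Sum over $J$ and divide by $N\Delta$. Every limit of $X$ is parallel to $\ell'$ on $\operatorname{supp}\pi_0$. By Claim 2 it is a multiple of $\ell'$, contradicting $X\perp\ell'$ and $\|X\|_{L^2}=1$. ∎

### F. Proof of Lemma 2

**Part (a).** Put $b(\theta)=a\,v(\theta)^{1/(r+1)}$ and $d_j(\theta)=\|\gamma(\theta)-x_j\|$. The pointwise inequality
$$\min_jd_j^r\ge b^r-\sum_j(b^r-d_j^r)_+$$
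gives
$$D_r\ge\langle pb^r\rangle-\sum_jI_j,\qquad I_j=\langle p\,(b^r-d_j^r)_+\rangle.$$
For $j\notin J$ we have $I_j=0$. For $j\in J$, (S1) confines the integrand to $|\theta-u_j|\le C/N$. There $p$ and $b$ are constant up to factors $1+O(\mathcal E)$, and (S2) gives
$$d_j^2\ge\eta_j^2/2+(1-C\mathcal E)V^2v(u_j)^2(\theta-u_j)^2.$$
Since $b^{r+1}/v=a^{r+1}$ and $a/(2\pi V)=1/(2N)$, a change of variables yields
$$I_j\le(1+C\mathcal E)\frac{a^r}{2N}\,p(u_j)\,G\Big(\frac{\eta_j}{2a}\Big),\qquad G(z)=\int_{\mathbb R}\big(1-(z^2+s^2)^{r/2}\big)_+\,ds.$$

For $0\le z\le1$, the function $G$ equals $\frac43(1-z^2)^{3/2}$ when $r=2$. When $r=1$, it equals
$$\sqrt{1-z^2}-z^2\log\frac{1+\sqrt{1-z^2}}z.$$
In both cases $G(z)\le 2r/(r+1)-c\Phi(z)$. Also $\langle pv^{r/(r+1)}\rangle=\Lambda+r/(r+1)+O(\mathcal E)$. Therefore
$$\frac{D_r}{a^r}\ge\Lambda+\frac r{r+1}\Big(1-\frac1N\sum_Jp(u_j)\Big)+\frac cN\sum_J\Phi(\eta_j/a)-C\mathcal E.$$
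The bound on $|J|$ follows from $p(u_j)\le\max p$. To obtain (4), use $N^{-1}\sum_jp(\tau\theta_j)=1+O(1/N)$ together with the positivity and Lipschitz continuity of $p$.

**Part (b).** Transport the arc $C_j=\varphi_t([\theta_j-\pi/N,\theta_j+\pi/N])$ to $x_j$. For small $t$ its mass is at most $2\max p/N$, so the resulting $q$ is admissible. Its half-length is
$$l_j=(\pi/N)\,\varphi_t'(\theta_j)\,(1+O(1/N)).$$
We have $\eta_j\le\omega$, and (S1) gives $|u_j-\varphi_t\theta_j|\le C\omega/V$. Thus $u_j$ differs from the midpoint of $C_j$ by $s_0l_j$, where $|s_0|\le C(1/N+\omega/a)$.

Direct integration shows that
$$\frac12\int_{-1}^1\big((s-s_0)^2+z^2\big)^{r/2}ds\le\frac1{r+1}+s_0^2+C\Phi(z).$$
For $r=1$, this uses $\sqrt{s^2+z^2}-|s|\le\min(z,z^2/|s|)$. Apply the upper bound in (S2) on each arc, with $z\le C\omega/a$, and sum over $j$:
$$\frac{W_r^r}{a^r}\le\frac1{r+1}\big\langle p\,v^r\,(\varphi_t'\circ\varphi_t^{-1})^r\big\rangle+C\Phi(\omega/a)+C\mathcal E.$$
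The first term equals
$$\Lambda+\frac{rt}{r+1}\langle p\psi'\rangle+O\big(t^2+t\sup|v-1|+\mathcal E\big).$$
Since $\langle p\psi'\rangle<0$, this proves (5). ∎
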